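# The Boundary of Fixed-Parameter Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized PAC learning asks when a concept built from $k$ out of $n$ variables or vertices can be learned in time $f(k)\cdot n^{O(1)}$. So far this question has mostly been answered one problem at a time, by methods whose lower bounds apply only to proper learners.

We give two classification theorems. The first concerns improper agnostic learning of any class that is closed under renaming the $n$ elements. Such a class is fixed-parameter learnable if the label of every sample has a short, efficiently computable inclusion–exclusion formula. If short formulas do not exist, it is not learnable unless a worst-case lattice problem can be solved in subexponential time. The second theorem concerns hidden vertex sets in graphs. For these, proper noise-free learning and improper agnostic learning have the same boundary, which is described both by kernel size and by VC dimension. As a special case, we obtain a converse to the meta-theorem of Brand, Ganian and Simonov on hidden deletion sets.

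## 1 Introduction

Brand, Ganian and Simonov (2023) developed a parameterized theory of PAC learning in order to locate the limits of tractable learning. They linked proper learning to consistency checking and used this link to classify several problems. A hidden vertex cover, for example, can be learned from labeled graphs in fixed-parameter time. So can a hidden deletion set to any class with finitely many forbidden induced subgraphs. Learning a hidden feedback vertex set is W[2]-hard, even though finding one in a given graph is fixed-parameter tractable. Ganian, Khazaliya and Simonov (2023) found further discrepancies between learning and search.

These results leave two questions open. The first is what property of a problem decides whether it is learnable. The second is what happens when the learner may output an arbitrary hypothesis, in which case the hardness of consistency checking no longer gives a lower bound.

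**Contribution.** We study all problems in which a concept refers to $k$ out of $n$ names and no name is special. We call these problems *symmetric*. Instead of fixing a concept and examining it as a function of the sample, we fix a sample and examine its label as a function of the hidden names $s_1,\dots,s_k$. The *length* of the sample is the least number of signed tests, such as "$s_2=u$ and $s_5=v$", that sum to this function.

Our first result is that length governs improper agnostic learning (Theorem 5.4).

1. If such sums can be computed in fixed-parameter time, then one generic algorithm learns the problem.
2. If the length is not bounded by $f(k)\cdot n^{O(1)}$, then no fixed-parameter learner exists, assuming that a worst-case lattice problem requires exponential time.

The two cases are exhaustive for all Boolean problems, for monadic second-order concepts on graphs of bounded treewidth, and for first-order concepts on nowhere dense classes. In these settings the result is also nearly tight: length $n^r$ corresponds to a running-time exponent between $\Omega(r/\log r)$ and $O(r)$. For statistical query algorithms, short length characterizes learnability for every symmetric problem, without any assumption.

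Our second result concerns the proper, noise-free model of Brand et al. (Theorem 6.7). Consider any property of a vertex set that ignores isolated vertices. Under a strong form of $\mathsf{FPT}\ne\mathsf{W[1]}$, it is learnable if and only if each graph has $n^{o(1)}$ vertices that can affect its label and these vertices can be found efficiently. The same size condition is equivalent to short length, and to VC dimension $o(\log n)$. Thus, once the relevant vertices can be recognized, sample complexity determines time complexity in both learning models.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote by $[n]^{(k)}$ the set of $k$-tuples of distinct elements of $[n]$. Labels are $\pm1$ and logarithms are binary. For a function $F$ on $\{\pm1\}^{\mathcal P}$ and $T\subseteq\mathcal P$, let $\widehat F(T)=\mathbb E_\xi[F(\xi)\prod_{P\in T}\xi_P]$. If $F$ is $\pm1$-valued and depends on at most $k$ variables, every nonzero $\widehat F(T)$ has absolute value at least $2^{-k}$.

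### 2.1 PAC-Learning

As in Brand et al. (2023), there is a concept parameter $k$ and a distribution parameter $\ell$. Each sample $x$ has a value $\lambda(x)\in\mathbb N$, such as its treewidth, and the distribution is supported on samples with $\lambda(x)\le\ell$. Taking $\lambda$ constant gives distribution-free learning.

*Fixed-parameter time* means $f(k,\ell)\cdot(n/\varepsilon\delta)^{O(1)}$. We do not require $f$ to be computable, and algorithms may use its value. Our algorithms are uniform whenever the bounds in their premises are computable.

**Definition 2.1.** A problem is in $\mathsf{FPT\text{-}PAC}$ if a fixed-parameter algorithm, given random samples labeled by a concept of parameter $k$, outputs with probability $1-\delta$ a concept of parameter at most $k$ and error at most $\varepsilon$. It is in $\mathsf{FPT\text{-}PAC_{time}}$ if the algorithm also uses only polynomially many samples.

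**Definition 2.2.** A problem is in $\mathsf{FPT\text{-}AGN}$ if a fixed-parameter algorithm, given random samples from an arbitrary labeled distribution, outputs with probability $1-\delta$ a randomized circuit of error at most $\mathrm{opt}+\varepsilon$. Here $\mathrm{opt}$ is the least error of a concept of parameter $k$.

### 2.2 Complexity Assumptions

Let $\lambda_i(L)$ be the $i$-th successive minimum of a lattice $L$ of rank $m$. The problem SIVP with factor $\beta$ asks for $m$ linearly independent vectors of $L$ of length at most $\beta\lambda_m(L)$.

**Hypothesis L.** There are $\alpha>0$ and a polynomial $p$ such that, for all large $m$, no quantum circuit of size $2^{\alpha m}$ solves SIVP with factor $m\log m$ on all rank-$m$ bases of at most $p(m)$ bits.

**Hypothesis C.** For every $c$ there is a $\kappa$ such that, for all large $N$, no circuit of size $N^c$ solves Multicolored $\kappa$-Clique on $N$-vertex graphs.

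*Remark.* These are the non-uniform, almost-everywhere forms of two standard worst-case assumptions: exponential hardness of lattice approximation (see, e.g., Tiegel 2024) and $\mathsf{FPT}\ne\mathsf{W[1]}$. We use these forms because the hard samples of an arbitrary problem may be difficult to construct and may exist only at rare sizes.

## 3 Symmetric Learning Problems

**Definition 3.1.** A *symmetric learning problem* $\mathcal L$ consists of:

1. for each $n$, a set $X_n$ of samples of size $n^{O(1)}$, on which the permutations of $[n]$ act in polynomial time while preserving $\lambda$;
2. for each $k$, a finite computable list of *templates*. A template $\tau$ assigns to $x\in X_n$ and $s\in[n]^{(k)}$ a label $\tau(x,s)$, computable in fixed-parameter time, such that $\tau(\pi x,\pi s)=\tau(x,s)$ for every permutation $\pi$.

The concepts of parameter $k$ are the maps $x\mapsto\tau(x,s)$. We write $\tau_x$ for the map $s\mapsto\tau(x,s)$.

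*Example.* For $k$-juntas, the samples are bit strings and the templates are the $k$-ary Boolean functions. When the samples are graphs, a template may state that $s$ is a dominating set, that $s$ traces a path, or that $s$ satisfies a logical formula. The individual concepts need not be symmetric. Only the class is.

A *partial assignment* is an injection $M:I\to[n]$ with $I\subseteq[k]$. Its *monomial* $[M]$ is the function on $[n]^{(k)}$ that equals $1$ if $s_i=M_i$ for all $i\in I$, and $0$ otherwise.

**Definition 3.2.** An *expansion* of $F:[n]^{(k)}\to\{\pm1\}$ expresses $F$ as a sum of terms $\pm[M]$, with repetitions allowed. The *length* $\operatorname{len}(F)$ is the least number of terms in an expansion. Let $\operatorname{len}_{\mathcal L}(n,k,\ell)$ be the maximum of $\operatorname{len}(\tau_x)$ over all templates of parameter $k$ and all $x\in X_n$ with $\lambda(x)\le\ell$.

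We call $\mathcal L$ *succinct* if $\operatorname{len}_{\mathcal L}(n,k,\ell)\le f(k,\ell)n^{O(1)}$. It is *effectively succinct* if, in addition, an expansion within such a bound can be computed with error probability $\zeta$ in time $f(k,\ell)n^{O(1)}\log(2/\zeta)$.

From now on we assume $n\ge k(k+1)$. Smaller instances are handled by exhaustive search.

### 3.1 Spectra: A Link between Length and Parities

A sample of large length need not have any visible structure. We show that one can nevertheless extract many parities from it by renaming its elements.

Let $\mathcal P$ be a *matching*, that is, a set of disjoint pairs in $[n]$. For $\xi\in\{\pm1\}^{\mathcal P}$, let $\pi_\xi$ be the involution that swaps the pairs $P$ with $\xi_P=-1$. The function $F_s(\xi)=F(\pi_\xi s)$ depends only on the at most $k$ pairs that meet $s$. Define
$$\operatorname{spec}(F,\mathcal P)=\{T\subseteq\mathcal P:\widehat{F_s}(T)\ne0\text{ for some }s\in[n]^{(k)}\}.$$

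We connect spectra to length through derivatives. Let $z\in[n]^{(k)}$, and let $M:I\to[n]$ be a partial assignment that avoids the names in $z$. Put
$$\partial_zF(M)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(z^{M,J}),$$
where $z^{M,J}$ is obtained from $z$ by replacing $z_i$ with $M_i$ for all $i\in J$. Call $(z,M)$ *active* if $\partial_zF(M)\ne0$. Let $\operatorname{der}(F)$ be the expected number of $M$ that are active with a uniformly random $z$.

**Lemma 3.3.** *There is a computable function $g$ such that every $F:[n]^{(k)}\to\{\pm1\}$ satisfies:*

1. *$|\operatorname{spec}(F,\mathcal P)|\le2^k\operatorname{len}(F)$ for every matching $\mathcal P$;*
2. *$\operatorname{der}(F)\le(8k)^k|\operatorname{spec}(F,\mathcal P)|$ for some matching $\mathcal P$;*
3. *$\operatorname{len}(F)\le g(k)\operatorname{der}(F)$.*

*Proof.* (1) For every $s$, the value $[M](\pi_\xi s)$ depends only on the pairs that meet the image of $M$. Each term of an expansion therefore contributes at most $2^k$ sets to the spectrum.

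(2) Call $(z,M)$ *aligned* with $\mathcal P$ if $T=\{\{z_i,M_i\}:i\in I\}$ is a subset of $\mathcal P$. Suppose that $(z,M)$ is active and aligned. Fix all variables of $F_z$ outside $T$ to $1$. The top Fourier coefficient of the resulting function is
$$\sum_{T'\supseteq T}\widehat{F_z}(T')=\pm2^{-|I|}\partial_zF(M)\ne0.$$
So $T$ is contained in a member of the spectrum, which leaves at most $2^k|\operatorname{spec}(F,\mathcal P)|$ possibilities for $T$.

A given $T$ arises from at most $(2k)^kn^{k-|T|}$ pairs $(z,M)$: we assign its pairs to positions, orient them, and choose the remaining entries of $z$. Hence
$$2^k|\operatorname{spec}(F,\mathcal P)|\ \ge\ (2k)^{-k}\sum_{(z,M)\text{ active and aligned}}n^{|I|-k}.$$
Choose $\mathcal P$ uniformly among the matchings with $\lfloor n/2\rfloor$ pairs. It contains any $j$ prescribed disjoint pairs with probability at least $n^{-j}$. The expectation of the sum is therefore at least $n^{-k}|[n]^{(k)}|\operatorname{der}(F)\ge2^{-k}\operatorname{der}(F)$.

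(3) Let $Q_z=\sum_M\partial_zF(M)\,[M]$. By Möbius inversion, $Q_z(s)=F(s)$ whenever $s$ and $z$ share no name. The indicator of this condition is
$$A_z(s)=\prod_{i\in[k]}\Big(1-\sum_{j\in[k]}[s_i=z_j]\Big).$$
Choose pairwise disjoint tuples $z^0,\dots,z^k$ uniformly at random. Every $s$ avoids at least one of them, so
$$F=\sum_{b=0}^kQ_{z^b}\,A_{z^b}\prod_{b'<b}(1-A_{z^{b'}}).\tag{3.1}$$
The derivatives are integers of absolute value at most $2^k$, and a product of monomials is a monomial or zero. Multiplying out (3.1) thus gives an expansion whose expected number of terms is at most $g(k)\operatorname{der}(F)$. ∎

The last part of the proof is an algorithm, provided that the nonzero derivatives can be listed.

**Definition 3.4.** $\mathcal L$ is *enumerable* if, given $x$, $\tau$ and $z$, the assignments $M$ with $\partial_z\tau_x(M)\ne0$ can be listed in time $f(k,\ell)(n+N)^{O(1)}$, where $N$ is their number.

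**Lemma 3.5.** *Every succinct enumerable problem is effectively succinct.*

*Proof.* Lemma 3.3 gives $\operatorname{der}(\tau_x)\le(16k)^k\operatorname{len}(\tau_x)$. By Markov's inequality, the computation of (3.1) finishes within a fixed-parameter bound with probability at least $1/2$. We restart whenever it exceeds this bound. ∎

*Example.* Every symmetric problem on $X_n=\{0,1\}^n$, with permutations acting on coordinates, is enumerable. Indeed, for fixed $x$ and $z$, the derivative depends only on $I$ and the bits $x_{M_i}$.

If the templates are logical formulas, then "$\partial_z\tau_x(M)\neq0$" is a Boolean combination of instances of $\tau$. Known query enumeration algorithms therefore give enumerability for monadic second-order templates with $\lambda$ the treewidth (Bagan 2006), and for first-order templates on any nowhere dense class (Schweikardt, Segoufin and Vigny 2022).

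### 3.2 Learning from Expansions

**Lemma 3.6.** *Every effectively succinct problem is in $\mathsf{FPT\text{-}AGN}$.*

*Proof.* Map a sample $x$ to the vector $\phi(x)$ whose coordinate $(\tau,M)$ is the coefficient of $[M]$ in the computed expansion of $\tau_x$. Then $\|\phi(x)\|_1\le W$ for some $W=f(k,\ell)n^{O(1)}$. For a concept $(\tau,s)$, let $w^*$ be the indicator vector of the $2^k$ coordinates $(\tau,s|_I)$. Whenever the expansion is correct, $\langle w^*,\phi(x)\rangle=\tau(x,s)$.

Choose $\zeta=\varepsilon/(W+1)$. The convex loss $\mathbb E|\langle w,\phi(x)\rangle-y|$ is then at most $2\,\mathrm{opt}+\varepsilon$ at some point of the Euclidean ball of radius $2^{k/2}$. Projected stochastic gradient descent minimizes this loss over the ball to within $\varepsilon$, with probability $1-\delta$, in $O(2^kW^2\varepsilon^{-2}\log(2/\delta))$ steps (Zinkevich 2003; Cesa-Bianchi, Conconi and Gentile 2004). It needs to store only the coordinates it has encountered.

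Given the resulting $w$, clip $\langle w,\phi(x)\rangle$ to $[-1,1]$ and predict a random sign with this mean. The error is at most half the loss, and hence at most $\mathrm{opt}+\varepsilon$. ∎

A *statistical query* of tolerance $\theta$ returns the expectation of a $[-1,1]$-valued function of the labeled sample to within $\theta$. If only the queries are counted, we already have an exact characterization.

**Proposition 3.7.** *A symmetric problem is agnostically learnable with $f(k,\ell)(n/\varepsilon)^{O(1)}$ statistical queries, of tolerance inverse to such a bound, if and only if it is succinct.*

*Proof.* Suppose that it is succinct, and let $\phi$ consist of shortest expansions. A subgradient of the loss above is $\mathbb E[\operatorname{sign}(\langle w,\phi\rangle-y)\phi]$, and the masses $\mathbb E|\phi_i|$ sum to at most $W$. Search a balanced binary tree over the coordinates level by level, discarding subtrees of estimated mass below $\theta$. This retains $O(W/\theta)$ nodes per level and finds all coordinates of mass at least $2\theta$, which we then estimate individually. The remaining coordinates contribute at most $2\theta W$ to the squared norm of the subgradient. We can therefore approximate subgradients to within $\varepsilon2^{-k-2}$ in Euclidean norm, which suffices for gradient descent.

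Conversely, fix $x$, $\tau$ and $\mathcal P$. For $T\in\operatorname{spec}(\tau_x,\mathcal P)$, draw $\xi$ uniformly and label $\pi_\xi x$ by $\pm\prod_{P\in T}\xi_P$. Choose the sign so that some concept has correlation at least $2^{-k}$ with the label. With $\varepsilon=2^{-k-2}$, the learner must achieve correlation $2^{-k-1}$.

Answer its queries as if the labels were independent random signs. By Parseval's identity, each answer is off by more than $\theta$ for at most $\theta^{-2}$ sets $T$, and the output succeeds for at most $4^{k+1}$ sets $T$. A learner with $Q$ queries and success probability $2/3$ therefore satisfies $Q\theta^{-2}+4^{k+1}\ge\frac23|\operatorname{spec}(\tau_x,\mathcal P)|$. Lemma 3.3 completes the proof. ∎

## 4 Previous Work on the Limits of Learning

Before turning to computational lower bounds, we compare this setting with earlier work.

Within parameterized learning, Arvind, Köbler and Lindner (2009), Brand et al. (2023) and Ganian et al. (2023) proved lower bounds for properly learning particular classes. The kernels of Section 6 extend the *full kernels* of Damaschke (2006), which contain all small minimal solutions, to non-monotone problems.

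The closest characterization is due to Dachman-Soled et al. (2015). For Boolean classes closed under renaming variables, they show that $\ell_1$ polynomial regression (Kalai et al. 2008) is essentially optimal among statistical query algorithms on product distributions. Gollakota, Karmalkar and Klivans (2020) give distribution-free query lower bounds through approximate degree. These results measure the degree of the concepts and concern query algorithms. Our measure is attached to the samples, which may be arbitrary structures, and our main lower bound applies to all algorithms.

Several of our tools have precedents. Lemma 3.6 is $\ell_1$ regression in a suitable feature space, and the Parseval argument above follows Blum et al. (1994). Buhrman and de Wolf (2001) related monomial counts to matrix rank. Cubes of disjoint transpositions appear in the analysis of functions on the symmetric group (Dafni et al. 2021).

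Lattice assumptions have been used to prove hardness of improperly learning specific classes. Examples include halfspaces in the agnostic model (Tiegel 2023), intersections of $\omega(\log\log n)$ halfspaces (Tiegel 2024), and noise-free juntas of size $\omega(\log\log n\,\log\log\log n)$ (Vardi 2026). To exclude every function $f$, we need lower bounds for constant $k$. Lemma 5.2 supplies the starting point by running the reduction of Regev (2009) with a constant modulus. It is in the spirit of the exponential-time reductions of Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021) and Aggarwal et al. (2023).

## 5 The Dichotomy for Agnostic Learning

Lemma 3.3 gives a large family of parities but no control over its shape. We therefore reduce from a problem whose secret can be hashed into *any* sufficiently large family. For this to work with constant $k$, the number of possible secrets must be polynomial in the time needed to solve the problem.

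**Definition 5.1.** Let $q$ be an odd prime and $\gamma>0$. In *Character Detection* $\mathrm{CD}(q,\gamma)$ in dimension $d$, we receive independent pairs $(a,y)$, where $a$ is uniform in $\mathbb Z_q^d$ and $y\in\{\pm1\}$. We must distinguish two cases with error probability at most $1/3$:

- *null:* $\mathbb E[y\mid a]=0$;
- *planted:* $\mathbb E[y\mid a]=\beta\cos(2\pi\langle a,u\rangle/q)$ for some unknown $u\in\mathbb Z_q^d$ and $\beta\in[2^{-\gamma d},1]$.

Write $\rho_r(v)=\exp(-\pi\|v\|^2/r^2)$. Let $D_{L,r}$ be the distribution on $L$ proportional to $\rho_r$, and let $L^*$ be the dual lattice. We use the following facts about lattices of rank $m$.

- **(F1)** We have $\lambda_1(L^*)\lambda_m(L)\ge1$. For every $v$, the points of $L+v$ longer than $r\sqrt m$ have total $\rho_r$-mass at most $2\cdot4^{-m}\rho_r(L)$ (Banaszczyk 1993).
- **(F2)** For $r>2^{2m}\lambda_m(L)$, one can efficiently sample $D_{L,r}$ up to statistical distance $2^{-\Omega(m)}$ (Regev 2009, Lemma 3.2).
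- **(F3)** Let $\Delta<\lambda_1(L^*)/2$. Suppose that an oracle, given a point within distance $\Delta$ of $L^*$, returns the coefficients modulo $q$ of the nearest lattice vector. Then an efficient quantum algorithm with this oracle samples $D_{L,\sqrt m/(\sqrt2\Delta)}$ up to statistical distance $2^{-\Omega(m)}$ (Regev 2009, Lemmas 3.5 and 3.14).
- **(F4)** For $C\ge2$, SIVP with factor $2Cm$ reduces in polynomial time to sampling $D_{L,r}$ for given $r>C\sqrt m\,\lambda_m(L)$ (Regev 2009, Lemmas 2.11 and 3.17).

**Lemma 5.2.** *Assume Hypothesis L. There is an $\alpha_0>0$ such that, whenever $q^2\ge10/\gamma$ and $d$ is sufficiently large, no randomized circuit of size $2^{\alpha_0d}$ solves $\mathrm{CD}(q,\gamma)$.*

*Proof.* Choose $\alpha_0<\alpha/2$ smaller than $1$ and smaller than the constants hidden in (F2) and (F3). Suppose that such circuits exist for infinitely many $d$, and let $m=d+1$. We show how to turn samples from $D_{L,r}$ into samples from $D_{L,r/2}$ whenever $r\ge4q\sqrt m\,\lambda_m(L)$.

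Set $\Delta=\sqrt{2m}/r$. By (F1), $\lambda_1(L^*)\ge4q\sqrt m/r>2\Delta$. Let $t=v+e$ with $v\in L^*$ and $\|e\|\le\Delta$. Let $u\in\mathbb Z_q^m$ be the coefficient vector of $v$ in the dual basis, reduced modulo $q$. To recover $u$, it suffices to test whether a given coordinate $u_i$ is zero, since we may shift $t$ by multiples of the $i$-th dual basis vector.

Draw $w\sim D_{L,r}$. Let $a\in\mathbb Z_q^d$ be its coefficient vector modulo $q$, with coordinate $i$ deleted. Draw $y\in\{\pm1\}$ with mean $\cos(2\pi\langle w,t\rangle/q)$. We claim that $(a,y)$ is within statistical distance $O(4^{-m})$ of a planted distribution if $u_i=0$, and of the null distribution otherwise.

Write $\omega(\theta)=\exp(2\pi\mathrm i\theta)$. Poisson summation gives
$$\psi(z):=\mathbb E\,\omega(\langle w,z\rangle)=\frac{\rho_{1/r}(L^*+z)}{\rho_{1/r}(L^*)}.$$
For $x\in\mathbb Z_q^m$, let $\tilde x\in L^*$ have coefficients $x$ modulo $q$. Let $p(a)$ be $q^d$ times the probability of $a$. By Fourier inversion,
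$$p(a)=\sum_{x:\,x_i=0}\psi\Big(\frac{\tilde x}q\Big)\,\omega\Big(\frac{-\langle a,x\rangle}q\Big),\qquad p(a)\,\mathbb E[y\mid a]=\operatorname{Re}\sum_{x:\,x_i=0}\psi\Big(\frac{t-\tilde x}q\Big)\,\omega\Big(\frac{\langle a,x\rangle}q\Big).$$

The cosets of $L^*$ in the first sum are disjoint subsets of $L^*/q$, and those in the second are disjoint subsets of $(L^*+e)/q$. Apart from $0$ and $e/q$, all points of these two sets have length at least $\lambda_1(L^*)/(2q)>\sqrt m/r$. By (F1), we have $\rho_{1/r}(L^*/q)\le2$, and these other points have total mass $O(4^{-m})$.

It follows that $p(a)=1\pm O(4^{-m})$. In the second sum, all terms other than $x=u$ contribute $O(4^{-m})$ in total. The term $x=u$ is present exactly when $u_i=0$, and for large $m$ its coefficient satisfies
$$\psi(e/q)\ \ge\ \tfrac12\exp(-2\pi m/q^2)\ \ge\ 2^{-\gamma d}.$$
This proves the claim.

The assumed circuit therefore tests whether $u_i=0$ with error probability $1/3+o(1)$. Repeat the test polynomially often and take a union bound over all targets of the relevant bit length. Then $2^{\alpha_0d}m^{O(1)}$ samples and random bits define, with probability $1-2^{-m}$, a deterministic circuit that is correct on *all* valid targets. We use this circuit as the oracle in (F3) to generate equally many samples from $D_{L,r/2}$.

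To reach any width $r>4q\sqrt m\,\lambda_m(L)$, start at width $2^{2m}r$ using (F2) and halve $2m$ times. The total circuit size is $2^{2\alpha_0m}m^{O(1)}$, and the total statistical error is $o(1)$ by the choice of $\alpha_0$. By (F4), this solves SIVP with factor $8qm<m\log m$ for infinitely many $m$, contradicting Hypothesis L. ∎

The next lemma embeds Character Detection into an arbitrary symmetric problem, using only renamed copies of one sample.

**Lemma 5.3.** *Assume Hypothesis L. For every symmetric problem $\mathcal L$ there is a constant $A$ with the following property. Suppose that, for some fixed $k$ and $\ell$, the problem is agnostically learnable with $\delta=1/100$ in time $O((n/\varepsilon)^c)$, where $c\ge2$. Then*
$$\operatorname{len}_{\mathcal L}(n,k,\ell)\le n^{Ac\log c}\quad\text{for all large }n.$$

*Proof.* Set $\gamma=\alpha_0/(A_0c)$, where $A_0$ depends only on $\mathcal L$ and is chosen at the end. Let $q$ be the least odd prime with $q^2\ge10/\gamma$, and put
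$$r=1+\gamma^{-1}\log q=O(c\log c).$$
Suppose that $\operatorname{len}_{\mathcal L}(n,k,\ell)>n^r$ for infinitely many $n$. For such an $n$, let $d=\lceil\gamma^{-1}\log n\rceil$, so that $n\le2^{\gamma d}$ and $q^d\le qn^{r-1}$.

If $n$ is large, Lemma 3.3 yields a sample $x$ with $\lambda(x)\le\ell$, a template $\tau$ and a matching $\mathcal P$ such that the spectrum of $F=\tau_x$ contains a family $\mathcal T$ of exactly $20q^d$ nonempty sets. For each $T\in\mathcal T$, fix $s_T$ with $\widehat{F_{s_T}}(T)\ne0$. Let $B_T\supseteq T$ be the set of at most $k$ pairs that meet $s_T$. We build a circuit for $\mathrm{CD}(q,\gamma)$ with $x$ and $\mathcal P$ hardwired.

*The reduction.* The planted case with $u=0$ is detected by estimating $\mathbb E y$, so we may assume $u\ne0$ in the planted case. Choose independent uniform vectors $h_P\in\mathbb Z_q^d$ for $P\in\mathcal P$. Given a pair $(a,y)$, draw independent signs $\xi_P$ with
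$$\mathbb E\,\xi_P=\cos(2\pi\langle a,h_P\rangle/q),$$
and pass the labeled sample $(\pi_\xi x,y)$ to the learner. In the null case the label is independent of the sample, so every hypothesis has error exactly $1/2$.

*The planted case.* By symmetry, $\tau(\pi_\xi x,s)=F_s(\xi)$. Expanding the cosines into characters and averaging over $a$ gives
$$\mathbb E[y\,F_s(\xi)]=\beta\sum_{U\subseteq\mathcal P}2^{-|U|}\,\widehat{F_s}(U)\cdot\#\Big\{\nu\in\{\pm1\}^U:\sum_{P\in U}\nu_Ph_P=u\Big\}.\tag{5.1}$$

Let $E_T$ be the event that $\sum_{P\in T}h_P=u$. It has probability $q^{-d}$. Distinct nonzero $0/1$ vectors are linearly independent in pairs, so these events are pairwise independent. By Chebyshev's inequality, some $E_T$ with $T\in\mathcal T$ occurs with probability at least $19/20$.

It remains to exclude cancellation in (5.1). Suppose that $E_T$ occurs and that some $\nu\in\{0,\pm1\}^{B_T}$ other than the indicator vector $\mathbf 1_T$ also satisfies $\sum_P\nu_Ph_P=u$. Since $u\ne0$ and $q$ is odd, $\nu$ is neither $0$ nor $-\mathbf 1_T$. Every other $\nu$ is linearly independent of $\mathbf 1_T$, so the two equations hold simultaneously with probability $q^{-2d}$. A union bound over $T$ and $\nu$ bounds the probability of such a collision by $20\cdot3^kq^{-d}=o(1)$.

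Thus, with probability at least $0.9$, there is a $T$ for which exactly one term of (5.1) survives at $s=s_T$. The concept $(\tau,s_T)$ then has correlation at least $4^{-k}2^{-\gamma d}$ with the label, in absolute value.

*The test.* Put $\varepsilon=4^{-k}2^{-\gamma d}/8$. Run the learner twice, once with labels $y$ and once with labels $-y$. In the planted case, one of the runs has $\mathrm{opt}\le\frac12-4\varepsilon$, and with probability $0.99$ it returns a hypothesis of error at most $\frac12-3\varepsilon$. Estimating both errors on $O(\varepsilon^{-2})$ fresh samples distinguishes the two cases with overall error probability below $1/3$.

Both $n$ and $1/\varepsilon$ are $O(2^{\gamma d})$. For large $d$, the circuit therefore has size at most $2^{A_0c\gamma d}=2^{\alpha_0d}$, for a constant $A_0$ that depends only on the time needed to rename a sample. This contradicts Lemma 5.2. ∎

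**Theorem 5.4.** *Let $\mathcal L$ be a symmetric learning problem.*

1. *If $\mathcal L$ is effectively succinct, then $\mathcal L\in\mathsf{FPT\text{-}AGN}$.*
2. *If $\mathcal L$ is not succinct and Hypothesis L holds, then $\mathcal L\notin\mathsf{FPT\text{-}AGN}$.*

*In particular, under Hypothesis L, an enumerable problem is in $\mathsf{FPT\text{-}AGN}$ if and only if it is succinct.*

*Proof.* The first part is Lemma 3.6. A fixed-parameter learner satisfies the premise of Lemma 5.3 with the same $c$ for all $k$ and $\ell$, which gives the second part. The final statement follows from Lemma 3.5. ∎

*Remark.* Fix $k$ and $\ell$, and suppose that the length of an enumerable problem grows with exponent $r\ge2$. The proofs place the best exponent of a learner between $\Omega(r/\log r)$ and $O(r)$, with constants independent of $k$ and $\ell$.

The theorem turns questions about learning into counting questions. To illustrate this, let $\mathcal H$ be a decidable family of planar graphs without isolated vertices. Let the samples be planar graphs. For each $H\in\mathcal H$ on vertex set $[k]$, take the template stating that $i\mapsto s_i$ embeds $H$ into the sample. Huynh, Joret and Wood (2022) proved that the maximum number $N_H(n)$ of copies of $H$ in an $n$-vertex planar graph is $\Theta(n^{\operatorname{flap}(H)})$, where $\operatorname{flap}(H)$ is a structural invariant called the *flap number*.

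**Corollary 5.5.** *Under Hypothesis L, learning a hidden pattern from $\mathcal H$ in planar graphs is in $\mathsf{FPT\text{-}AGN}$ if and only if $\mathcal H$ has bounded flap number.*

*Proof.* The templates are first-order, so the problem is enumerable. Listing the embeddings gives an expansion with at most $1+2\,k!\,N_H(n)$ terms.

Conversely, take a graph with $N_H(n)$ copies of $H$ and match each of its vertices to a new isolated vertex. If $s$ is an embedding, then $F_s$ is a conjunction of $k$ variables, so its top Fourier coefficient is nonzero. The spectrum thus has at least $N_H(n)/k!$ members. Now apply Lemma 3.3 and Theorem 5.4. ∎

For instance, hidden $3$-connected patterns are learnable, since they have only linearly many copies (Eppstein 1993). Hidden paths and hidden cycles are not.

## 6 Learning Vertex Sets in Graphs

We now return to proper learning from noise-free samples.

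**Definition 6.1.** A *vertex subset problem* $\Pi$ assigns a label $\Pi(G,S)$ to each graph $G$ and each $S\subseteq V(G)$. The label is computable in fixed-parameter time, is invariant under isomorphism, and satisfies $\Pi(G,S)=\Pi(G-v,S\setminus\{v\})$ for every isolated vertex $v$. We also require that isolated vertices do not affect $\lambda$. The samples are the graphs on $[n]$, and the concepts are the sets $S\subseteq[n]$ of size at most $k$.

This is a symmetric problem with one template for each size $j\le k$, which reads the first $j$ entries of $s$. We assume neither monotonicity nor definability in any logic.

**Definition 6.2.** The *full kernel* $R_k(G)$ consists of the vertices $v$ such that $\Pi(G,S)\ne\Pi(G,S\setminus\{v\})$ for some $S$ with $|S|\le k$. We call $\Pi$ *narrow* if, for all fixed $k$ and $\ell$, the $n$-vertex graphs with $\lambda(G)\le\ell$ satisfy $|R_k(G)|\le n^{o(1)}$.

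Removing irrelevant vertices one at a time shows that
$$\Pi(G,S)=\Pi(G,S\cap R_k(G))\qquad\text{whenever }|S|\le k.\tag{6.1}$$
We say that $\Pi$ *has computable kernels* if $R_k(G)$ can be found in randomized fixed-parameter time.

**Lemma 6.3.** *A narrow problem is succinct and has VC dimension $o(\log n)$ for all fixed $k$ and $\ell$. If it also has computable kernels, then it is effectively succinct and belongs to $\mathsf{FPT\text{-}PAC_{time}}$.*

*Proof.* Let $w$ be the maximum kernel size. Narrowness gives $(w+1)^k\le f(k,\ell)\,n$. By (6.1) and Möbius inversion,
$$\Pi(G,S)=\sum_{A\subseteq R_k(G),\ |A|\le k}\alpha_A\,[A\subseteq S]$$
with integers $|\alpha_A|\le2^k$. Each indicator is a sum of at most $k^k$ monomials. This gives a short expansion, which can be computed from $R_k(G)$.

On any $t$ graphs, the concepts induce at most $(tw+1)^k$ labelings. The VC dimension is therefore $O(k\log(kw+2))=o(\log n)$.

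To find a consistent set, start from $S=\emptyset$. While some sample $G$ is misclassified and $|S|<k$, branch on adding a vertex of $R_k(G)\setminus S$. By (6.1), every consistent superset of $S$ of size at most $k$ contains one of these vertices. The search tree has at most $(w+1)^k$ nodes. By the usual union bound over the concepts, $O((k\log n+\log(1/\delta))/\varepsilon)$ samples suffice. ∎

For the converse, we find the same configuration in every problem that is not narrow.

**Lemma 6.4.** *Suppose that $\Pi$ is not narrow. Then there are $\ell$, $\eta>0$, $c\ge0$, $p\ge1$ and a function $h:2^{[c+p]}\to\{\pm1\}$ that depends on every element of $[c+p]$, such that the following holds for infinitely many $n$. There are a graph $G$ on $[n]$ with $\lambda(G)\le\ell$ and $t\ge n^\eta$ tuples $v^1,\dots,v^t\in[n]^{(c+p)}$, which agree in their first $c$ entries and are otherwise disjoint, satisfying*
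$$\Pi(G,\{v^i_j:j\in J\})=h(J)\qquad\text{for all }i\in[t]\text{ and }J\subseteq[c+p].$$

*Proof.* Fix $k$ and $\ell$ such that $|R_k(G)|\ge n^{\Omega(1)}$ for graphs of infinitely many sizes $n$. For each $v\in R_k(G)$, choose an inclusion-minimal set $S_v$ of size at most $k$ with $\Pi(G,S_v)\ne\Pi(G,S_v\setminus\{v\})$. On the subsets of $S_v$, the label depends on every element, since an element on which it did not depend could be removed from $S_v$.

At least $|R_k(G)|/k^2$ of these sets are distinct and have a common size. By the sunflower lemma (Erdős and Rado 1960), $n^{\Omega(1)}$ of them form a sunflower. List each member as a tuple that begins with the core, in a fixed order. Only boundedly many triples $(c,p,h)$ can occur. Keep the members with the most frequent triple, and pass to infinitely many $n$ for which this triple is the same. ∎

Fix such a configuration. We call the first $c$ entries the *core* and the remaining entries of $v^i$ the $i$-th *petal*. For $X\subseteq[t]$ and $J\subseteq[c+p]$, put
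$$V(X,J)=\{v^1_j:j\in J,\ j\le c\}\cup\{v^i_j:i\in X,\ j\in J,\ j>c\}.$$

We can hide any part of $G$ from a concept by renaming it. For $W\subseteq[n]$ and $b\in[B]$, define a graph $G_{W,b}$ on $[n]\times\{0,\dots,B\}$ as follows. It contains a copy of $G$ in which $v$ is placed at $(v,0)$ if $v\in W$ and at $(v,b)$ otherwise. All other vertices are isolated. If $S$ avoids the layer $[n]\times\{b\}$ and $S_0=\{v:(v,0)\in S\}$, then
$$\Pi(G_{W,b},S)=\Pi(G,S_0\cap W).\tag{6.2}$$

**Lemma 6.5.** *A problem that is not narrow is not succinct. Moreover, for some $\ell$ and every large $k$, its VC dimension is $\Omega(k\log n)$ for infinitely many $n$.*

*Proof.* Take $B=1$. Since $h$ depends on $c+1$, there is a $J_0$ with $h(J_0)\ne h(J_0\cap[c])$. For $Y\subseteq[t]$, define $\Gamma(Y)=\Pi(G,V(Y,J_0))$. Then $\Gamma(\{i\})\ne\Gamma(\emptyset)$ for every $i$. Fix an integer $\mu$ and let $k=c+\mu p$.

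For the VC dimension, choose $\mu$ disjoint blocks in $[t]$ and index each by the bit strings of length $\lfloor\log(t/\mu)\rfloor$. For each block and bit position, let $X$ be the set of members of the block that have this bit set, and take the sample $G_{V(X,J_0),1}$. By (6.2), the concept $V(Y,J_0)\times\{0\}$ gives this sample the label $\Gamma(X\cap Y)$. The sets $Y$ with one element in each block therefore shatter these $\mu\lfloor\log(t/\mu)\rfloor$ samples.

For the length, consider any $Y$ of size $\mu$. On the subsets of $Y$, the function $\Gamma$ has sensitivity $\mu$, so its degree is at least $\sqrt{\mu/2}$ (Nisan and Szegedy 1994). Hence $Y$ contains a set $Z$ of at least this size whose coefficient in the multilinear polynomial of $\Gamma$ over $\{0,1\}^t$ is nonzero. A set of size $j$ lies in $\binom{t-j}{\mu-j}$ sets $Y$. So for some $j\in[\sqrt{\mu/2},\mu]$, there are $\Omega_\mu(t^j)$ such sets $Z$ of size $j$.

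Take the sample $G_{[n],1}$ and match $(v,0)$ with $(v,1)$ for every petal vertex $v$. For each such $Z$, let $s$ describe the concept $V(Z,J_0)\times\{0\}$. These concepts have equal size, so they share a template. The function $F_s$ depends only on pairs at petals in $Z$. Identifying the variables within each petal turns $F_s$ into the restriction of $\Gamma$ to the subsets of $Z$, which has degree $|Z|$. Consequently, some set in the Fourier support of $F_s$ meets every petal in $Z$ and no other petal.

Distinct sets $Z$ thus give distinct members of the spectrum. By Lemma 3.3, the length is $\Omega_\mu(n^{\eta\sqrt{\mu/2}})$. Since $\mu$ is arbitrary, $\Pi$ is not succinct. ∎

**Lemma 6.6.** *If $\Pi\in\mathsf{FPT\text{-}PAC}$, then $\Pi$ has computable kernels. If Hypothesis C holds, then $\Pi$ is also narrow.*

*Proof.* A proper learner decides consistency in randomized fixed-parameter time (Brand et al. 2023). To do so, run it for each size up to $k$ on the uniform distribution over the given samples, with $\varepsilon$ below the inverse of their number, and check its output.

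To test whether $v\in R_k(G)$, add an isolated vertex $v'$ to $G$, and form a second graph by exchanging $v$ and $v'$. Then $v\in R_k(G)$ if and only if some set of size at most $k$ labels the two graphs differently. This takes two consistency checks.

Now suppose that $\Pi$ is not narrow, and take the configuration of Lemma 6.4. Consider an instance of Multicolored $\kappa$-Clique on $N=\lfloor\sqrt t\rfloor$ vertices. Let $V_a$ be its color classes, and let $E_{aa'}$ be the set of edges between $V_a$ and $V_{a'}$. Identify its vertices and edges with distinct elements of $[t]$. Let $\mathcal F$ consist of all sets $V_a$, all sets $E_{aa'}$, and the sets
$$(V_a\setminus\{w\})\cup\{e\in E_{aa'}:w\in e\}\qquad(a\ne a',\ w\in V_a).$$

Put $\mu=\kappa+\binom\kappa2$. The $\mu$ vertices and edges of a multicolored clique meet every member of $\mathcal F$ *exactly once*. Conversely, a hitting set of size at most $\mu$ has exactly one element in each $V_a$ and each $E_{aa'}$. The displayed sets force its edges to join its vertices, so it is a multicolored clique.

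Let $K=c+\mu p$ and $B=K+1$. Form the labeled samples
$$\big(G_{V(X,J),b},\ h(J)\big)\qquad(X\in\mathcal F,\ J\subseteq[c+p],\ b\in[B]).$$
If $Y$ consists of the vertices and edges of a clique, then $V(Y,[c+p])\times\{0\}$ has size $K$. It is consistent with all samples by (6.2), because $|X\cap Y|=1$ for every $X\in\mathcal F$.

Conversely, let $S$ be consistent and of size at most $K$. It avoids some layer $b\in[B]$. For each $j\in[c+p]$, choose $J\ni j$ with $h(J)\ne h(J\setminus\{j\})$. By (6.2), the set $S_0$ meets $V(X,J)\setminus V(X,J\setminus\{j\})$ for every $X\in\mathcal F$. Hence $S_0$ contains the core, and for each $j>c$ the set $\{i:v^i_j\in S_0\}$ is a hitting set of $\mathcal F$. These $p$ hitting sets have total size at most $\mu p$, so one of them has size at most $\mu$ and yields a clique.

The samples have $(K+2)n$ vertices, and $n=O(N^{2/\eta})$. Hardwire the configuration, amplify the success probability, and fix the random bits. For every $\kappa$ and infinitely many $N$, this gives circuits for Multicolored $\kappa$-Clique whose size is polynomial in $N$, with an exponent independent of $\kappa$. This contradicts Hypothesis C. ∎

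**Theorem 6.7.** *For every vertex subset problem $\Pi$, the following are equivalent:*

1. *$\Pi$ is narrow;*
2. *$\Pi$ is succinct;*
3. *$\Pi$ has VC dimension $o(\log n)$ for all fixed $k$ and $\ell$.*

*Under Hypothesis C, $\Pi\in\mathsf{FPT\text{-}PAC}$ if and only if $\Pi$ is narrow and has computable kernels. Under Hypotheses C and L, if $\Pi$ has computable kernels, then conditions 1–3 are also equivalent to each of:*

4. *$\Pi\in\mathsf{FPT\text{-}PAC}$;*
5. *$\Pi\in\mathsf{FPT\text{-}AGN}$.*

*Proof.* Lemmas 6.3 and 6.5 give the equivalence of conditions 1–3. Lemmas 6.3 and 6.6 give the statements on proper learning. The equivalence with condition 5 follows from Lemma 6.3 and Theorem 5.4. ∎

In Learning $\mathcal H$-Deletion Set, the label of $(G,S)$ records whether $G-S\in\mathcal H$. Brand et al. showed that finitely many forbidden induced subgraphs suffice for proper learnability. We can now show that this condition is also necessary.

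**Corollary 6.8.** *Let $\mathcal H$ be a polynomial-time recognizable hereditary class that is closed under adding isolated vertices. If $\mathcal H$ has finitely many minimal forbidden induced subgraphs, then Learning $\mathcal H$-Deletion Set is in both $\mathsf{FPT\text{-}PAC_{time}}$ and $\mathsf{FPT\text{-}AGN}$. Otherwise, it is not in $\mathsf{FPT\text{-}PAC}$ under Hypothesis C, and not in $\mathsf{FPT\text{-}AGN}$ under Hypothesis L.*

*Proof.* The full kernel is the union of the minimal deletion sets of size at most $k$. If all minimal forbidden graphs have at most $q$ vertices, then branching lists these sets, and there are at most $q^k$ of them. The problem is then narrow and has computable kernels, so Lemmas 6.3 and 3.6 apply.

Otherwise there are arbitrarily large minimal forbidden graphs $G$, and each satisfies $R_1(G)=V(G)$. The problem is then not narrow, so Lemmas 6.5 and 6.6 and Theorem 5.4 apply. ∎

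The lower bounds cover deletion to forests and to bipartite, planar, chordal, interval and perfect graphs. By complementing the samples, the corollary also holds for classes closed under adding universal vertices.

## 7 Conclusion

For symmetric problems, the difficulty of agnostic learning can be read off from individual samples. Short computable expansions give a learner, and samples without short expansions encode worst-case lattice problems. For hidden vertex sets, the same criterion decides proper learning and is equivalent to a bound on kernel size.

Two cases remain outside the classification. First, Theorem 5.4 says nothing about problems whose short expansions exist but are hard to compute, although Proposition 3.7 shows that statistical query lower bounds cannot apply to them. Second, our lower bound for improper learning uses noisy labels and inverse-polynomial accuracy. Without noise the boundary is different. For example, the concept "$S$ is independent" is a conjunction of non-edges and is improperly learnable in polynomial time, although it is not narrow. Is there a comparable invariant for improper learning from noise-free samples?
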